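\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\HH}{\mathbb H}
\newcommand{\lc}{\underline c}
\newcommand{\uc}{\overline c}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{Continuous-time Mean-Variance Portfolio Selection with Gaussian Factors: Sharp Limits on Reaching the Efficient Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers mean-variance selection in a market whose mean returns are affine in Gaussian factors, for an agent who observes only prices and uses square integrable strategies. We determine how closely the efficient frontier can be approached when the expected quadratic variation of wealth is at most $K$. The answer depends on one index $\rho$ of the market and the horizon. For $\rho>1/2$ an efficient strategy exists. For $\rho<1/2$ none exists, and as $K\to\infty$ the least excess variance is $K^{-\rho/(1-2\rho)+o(1)}$ if $\rho>0$ and $K^{-|\rho|+o(1)}$ if $\rho\le0$. We also find the best possible lower bound for $\rho$ when the variance ratios of all deterministic positions lie in a given compact subinterval of $(1/2,\infty)$. In particular, among markets whose variance ratios are at most one, a floor above $9/16$ on these ratios guarantees an efficient strategy, and no floor below $9/16$ does. Attainment at $\rho=1/2$ is left open.
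\end{abstract}

\section{Introduction}

In the mean-variance model of Markowitz \cite{M}, an agent looks for the portfolio of least variance among those with a prescribed mean. The dynamic problem was solved in discrete time in \cite{LN} and in continuous time in \cite{ZL}, and bounded random coefficients were treated in \cite{LZ}. In these works the efficient frontier is attained by a square integrable strategy.

In the model of Bielecki and Pliska \cite{BP}, mean returns are affine in Gaussian factors and are therefore unbounded. Building on the separation principle of \cite{XZ}, Pang, Ni, Li and Yiu \cite{PNLY} study this model when only prices are observed, and propose an efficient strategy for every horizon. Their verification checks that the strategy is adapted, but not that it is square integrable. It is natural to ask how far such a result can hold, and what can be achieved where it fails.

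Several parts of this question are understood. Mean reversion can make a portfolio problem degenerate at a finite horizon; see \cite{KO}, and \cite{GKW} for sufficient conditions that exclude this for power utility under partial information. The gains of square integrable strategies need not form a closed space \cite{DMSSS}, and existence is restored by enlarging the class of strategies \cite{CK}. For unbounded coefficients, \cite{Shen} and \cite{AMP} prove admissibility of the candidate optimum under sufficient exponential moment conditions. For a bounded hidden drift, \cite{XXZ} shows that attainable claims are dense. These results do not locate the point at which attainment fails, and they give no rate of approximation beyond it.

This paper answers both questions for the model of \cite{PNLY}, apart from one boundary case. We impose a budget $K$ on the expected quadratic variation of wealth and introduce a deterministic index $\rho\le1$. Theorem \ref{main} shows that the least variance within the budget exceeds the frontier by
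\[
\begin{cases}
0\ \text{ for large }K,&\rho>1/2,\\
K^{-\rho/(1-2\rho)+o(1)},&0<\rho<1/2,\\
K^{-|\rho|+o(1)},&\rho\le0.
\end{cases}
\]
The lower bounds apply to every admissible strategy, and we construct strategies that match them.

We then compare $\rho$ with variance ratios, the usual statistics of mean reversion \cite{LM,PS}. If all variance ratios lie in $[\lc,\uc]$ with $\lc>1/2$, Theorem \ref{sharp} gives
\[
\rho\ge\frac{(2\lc-1)(2\uc-1)}{(2\sqrt{\lc\uc}-1)^2}.
\]
This bound does not depend on the horizon or on the numbers of stocks and factors. It cannot be improved, even for one stock and constant coefficients. For $\uc=1$ it shows that the threshold for attainment is $\lc=9/16$. The threshold for positive minimal variance is $1/2$, a direct consequence of the classical formula for Gaussian densities \cite{Shepp}. To our knowledge, the exponents and the sharp bound are new. The proof of the bound uses the chord method for Kantorovich inequalities \cite{MP}, and its sharpness uses the Hartman--Wintner theorem \cite{HW}.

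Section 2 sets up the model and an auxiliary problem. Section 3 proves matching bounds for the auxiliary problem. Section 4 returns to the efficient frontier and contains the main theorems and an example. Section 5 concludes.

\section{Mean-Variance Model with a Budget}

Fix $T>0$ and an $(n+m)$-dimensional Brownian motion $W$ under a probability $P$. The market has a bond with interest rate $r(t)$, $m$ stocks and $n$ factors:
\[
dS_i=S_i\Big(\mu_i\,dt+\sum_j\sigma_{ij}(t)\,dW^j\Big),\qquad \mu=a+Ay,\qquad dy=(d+Dy)\,dt+\Lambda\,dW .
\]
Here $a,A,d,D,\Lambda$ and $y(0)=y_0$ are constant, and $r,\sigma$ are deterministic and continuous. The agent observes the augmented filtration $\G_t$ of the prices.

\medskip
\emph{Assumption (PD).} The matrix $\Sigma(t)=(\sigma\sigma^T)^{1/2}(t)$ is positive definite on $[0,T]$.
\medskip

The normalized excess return $R$, given by $R_0=0$ and $dR=\Sigma^{-1}[(\mu-r\mathbf 1)dt+\sigma\,dW]$, generates $\G$. By the Kalman--Bucy theory \cite{LS},
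\begin{gather*}
dR=\theta\,dt+dv,\qquad \theta=\Sigma^{-1}(a+A\hat y-r\mathbf 1),\qquad d\hat y=(d+D\hat y)\,dt+L\,dv,\\
L=(\Lambda\sigma^T+\beta A^T)\Sigma^{-1},\qquad \dot\beta=D\beta+\beta D^T+\Lambda\Lambda^T-LL^T,
\end{gather*}
with $\hat y(0)=y_0$ and $\beta(0)=0$, where $v$ is a $\G$-Brownian motion. The following assumption makes the problem feasible.

\medskip
\emph{Assumption (F).} The process $\theta$ is not identically zero on $[0,T]$.
\medskip

If $\pi$ is the vector of amounts held in the stocks, the wealth satisfies $dX=rX\,dt+(\Sigma\pi)\cdot dR$ with $X(0)=x_0$. Fix a target $\bar x$ with $\Delta:=\bar x-x_0e^{\int_0^Tr}>0$.

\begin{definition}
A $\G$-progressive portfolio $\pi$ is \emph{admissible} if $E\int_0^T|\pi|^2dt<\infty$. Put
\[
V(K)=\inf\Big\{\Var X(T):\ EX(T)=\bar x,\ E\int_0^T|\Sigma\pi|^2dt\le K\Big\},\qquad V=\inf_KV(K).
\]
An admissible portfolio with mean $\bar x$ and variance $V$ is \emph{efficient}.
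\end{definition}

Thus $V$ is the frontier of \cite{PNLY}, and $K$ bounds the expected quadratic variation of $X$. Throughout, $\kappa$ denotes a positive constant that may change from line to line and never depends on $K$ or on the large parameters $N,\lambda$ used below.

Let $\HH=L^2(0,T;\mathbb R^m)$. Write $\chi_t$ for multiplication by $1_{[0,t]}$, and put $\|x\|_t=\|\chi_tx\|$. For an operator $C$, let $C_t$ be its compression to $\chi_t\HH$. In forms such as $\langle x,C_t^{-1}x\rangle$, $x$ stands for $\chi_tx$. Put $\bar A=\Sigma^{-1}A$, and let $\mathcal V$ be the Volterra operator with kernel $\bar A(t)e^{D(t-s)}L(s)$, $s<t$. Then
\[
\Var\int_0^Tf\cdot dR=\langle f,Cf\rangle\quad(f\in\HH),\qquad C=(I+\mathcal V)(I+\mathcal V)^* .
\]
Write $(I+\mathcal V)^{-1}=I-\N$. The Volterra operator $\N$ has a bounded kernel $\N(t,s)$, and
\begin{equation}\label{theta}
\theta_t=\theta^0(t)+\int_0^t\N(t,s)\,dR_s
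\end{equation}
with $\theta^0$ bounded and deterministic. Define
\begin{equation}\label{F}
F_t(x)=\|x\|_t^2-\tfrac12\|x-\N x\|_t^2=\tfrac12\langle x,(2I-C_t^{-1})x\rangle,\qquad M(x)=\max_{t\le T}F_t(x).
\end{equation}
The second expression for $F_t$ holds because $\mathcal V$ is causal.

\begin{definition}
The \emph{variance ratio} of a deterministic position $f\ne0$ is $\langle f,Cf\rangle/\|f\|^2$, the variance of its gain divided by the quadratic variation of that gain. The infimum of these ratios is denoted by $c_-$. The \emph{index} of the market on $[0,T]$ is
\[
\rho=\inf_{x\ne0}\frac{F_T(x)}{M(x)} .
\]
\end{definition}

As Section 3 will show, a unit bet on the event that returns follow a large multiple $\lambda x$ of $x$ has second moment about $e^{\lambda^2F_t(x)}$ at time $t$. The index compares the final value of this exponent with its peak.

\begin{lemma}\label{coer}
There is $\kappa_0$ such that $\|x\|_t^2\le\kappa_0\max_{s\le t}F_s(x)$ for all $x$ and $t$. The index lies in $(-\infty,1]$ and has the same sign as $c_--\frac12$.
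\end{lemma}

\begin{proof}
For almost every $s$,
\begin{equation}\label{dF}
\frac{d}{ds}F_s(x)\ge\tfrac14|x(s)|^2-\tfrac32|\N x(s)|^2\ge\tfrac14|x(s)|^2-\kappa\|x\|_s^2 .
\end{equation}
Gronwall's inequality gives the first claim. Hence $\kappa_0^{-1}\|x\|^2\le M(x)\le\|x\|^2$. The rest follows because $\inf_{\|x\|=1}2F_T(x)=2-1/c_-$.
\end{proof}

Since $\theta$ is Gaussian with bounded mean and variance,
\[
Z_t=\exp\Big(-\int_0^t\theta\cdot dR+\tfrac12\int_0^t|\theta|^2ds\Big)
\]
is a $P$-martingale \cite{LS}. Under $dQ=Z_T\,dP$, the process $R$ is a Brownian motion. Norms $\|\cdot\|_p$ of random variables are taken under $P$.

As in \cite{ZL,PNLY}, we pass to an unconstrained problem. A \emph{policy} of \emph{cost} $E\int_0^T|u|^2dt<\infty$ is a process $z_t=1+\int_0^tu\cdot dR$ with $u$ progressive for $\G$. The auxiliary problem is
\[
J(K)=\inf\{Ez_T^2:\ \text{the cost of }z\text{ is at most }K\},\qquad J=\inf_KJ(K).
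\]

\begin{lemma}\label{basic}
Let $z$ be a policy of cost at most $K$.
\begin{enumerate}
\item[(a)] For $1\le p<2$, $\sup_t\|z_t\|_p\le\kappa(1+\sqrt K)$, where $\kappa$ depends on $p$.
\item[(b)] If $\tau\le T$ is a stopping time with $EZ_\tau^2<\infty$, then $z$ stopped at $\tau$ is a $Q$-martingale.
\item[(c)] $J=1/EZ_T^2<1$. If $J>0$, then $Ez_T^2-J=E(z_T-JZ_T)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $z_t=1+\int u\cdot dv+\int u\cdot\theta\,ds$. Apply H\"older's inequality to the last term, using that $\int_0^T|\theta|^2ds$ has all moments. For (b), note that $E^Q(\int_0^\tau|u|^2)^{1/2}\le\|Z_\tau\|_2\sqrt K$ and apply Davis' inequality.

For (c), put $J_0=1/EZ_T^2$, which is less than one by (F). If $J_0>0$, then $EZ_Tz_T=1$ by (b), so $Ez_T^2-J_0=E(z_T-J_0Z_T)^2$. Thus $J\ge J_0$ in all cases. Conversely, take
\[
z_t=\frac{E^Q[Z_T\wedge k\mid\G_t]}{E^Q[Z_T\wedge k]}=1+\int_0^tu\cdot dR .
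\]
As $z$ is bounded, It\^o's formula for $z^2$ gives $E\int_0^\tau|u|^2\le\kappa+\kappa(E\int_0^\tau|u|^2)^{1/2}$ along a localizing sequence. Hence $z$ has finite cost. Finally, $Ez_T^2\le1/E[Z_T(Z_T\wedge k)]\to J_0$ as $k\to\infty$.
\end{proof}

\section{Bounds for the Auxiliary Problem}

\begin{theorem}\label{aux}
Assume (PD) and (F). Then $J>0$ if and only if $\rho>0$. As $K\to\infty$:
\begin{enumerate}
\item[(i)] if $\rho>1/2$, some policy attains $J$;
\item[(ii)] if $\rho=1/2$, then $J(K)-J=O(K^{-k})$ for every $k$;
\item[(iii)] if $0<\rho<1/2$, then $J(K)-J=K^{-\rho/(1-2\rho)+o(1)}$;
\item[(iv)] if $\rho\le0$, then $J(K)=K^{-|\rho|+o(1)}$.
\end{enumerate}
\end{theorem}

The proof occupies this section.

\subsection{Analysis of the likelihood ratio}

Under $Q$, let $I_1(g)=\int g\cdot dR$, and let $I_2(B)$ be the double Wiener--It\^o integral of a symmetric Hilbert--Schmidt operator $B$. In an eigenbasis of $B$,
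\[
Y=I_1(g)+\tfrac12I_2(B)=\sum_i\big(g_i\xi_i+\tfrac12b_i(\xi_i^2-1)\big)
\]
with independent standard normal $\xi_i$. This gives the following classical facts (see \cite{Shepp}).

\medskip
\noindent\textbf{(G)} \emph{$E^Qe^Y$ is finite if and only if $I-B$ is uniformly positive. In that case $E^Qe^Y$ is at least one, and is bounded above in terms of $\|g\|$, $\|B\|_{HS}$ and $\|(I-B)^{-1}\|$. Under the measure $e^YdQ/E^Qe^Y$, the process $R$ is Gaussian with covariance operator $(I-B)^{-1}$ and mean $\int_0^\cdot(I-B)^{-1}g\,ds$.}
\medskip

Put $B_t=\chi_t(C_t^{-1}-I)\chi_t$ and $\ell_t(x)=\frac12\langle x,B_tx\rangle$, so that
\[
F_t(x)=\tfrac12\|x\|_t^2-\ell_t(x).
\]
Substituting (\ref{theta}) into $Z$ gives
\begin{equation}\label{chaos}
\log Z_t=k_t+I_1(g_t)+\tfrac12I_2(B_t).
\end{equation}
The constants $k_t$, the functions $g_t$ and the kernels of $B_t$ are uniformly bounded, and $t\mapsto B_t$ is continuous in Hilbert--Schmidt norm. Since $EZ_T^2=E^QZ_T$, it follows from (G) and Lemma \ref{coer} that $J>0$ exactly when $\rho>0$.

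For $x\in\HH$ and $\lambda>0$, let $Q^\lambda$ have the $Q$-density process
\[
\mathcal E_t=\exp\big(\lambda I_1(\chi_tx)-\tfrac12\lambda^2\|x\|_t^2\big).
\]
Under $Q^\lambda$, $R-\lambda\int_0^\cdot x\,ds$ is a Brownian motion. Expressed through this Brownian motion, $\log\mathcal E_t$ and $\log Z_t$ are quadratic polynomials in $\lambda$. Their coefficients are continuous processes whose laws do not depend on $\lambda$. Reading off the leading coefficients, we get
\begin{equation}\label{lln}
\sup_t\big|\lambda^{-2}\log\mathcal E_t-\tfrac12\|x\|_t^2\big|+\sup_t\big|\lambda^{-2}\log Z_t-\ell_t(x)\big|\longrightarrow0
\end{equation}
in $Q^\lambda$-probability as $\lambda\to\infty$.

Now suppose $\rho>0$. Let $d\tilde Q=JZ_T\,dQ$, and denote its $Q$-density process by $\tilde z$. Write $d\tilde z=\tilde z\,\psi\cdot dR$ and $w=\tilde z/Z$. By Lemma \ref{basic}, $\tilde z$ is the only candidate for an optimal policy. By (G), the covariance operator of $R$ under $\tilde Q$ is $\tilde C=(2I-C^{-1})^{-1}$. The Schur complement formula gives
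\begin{equation}\label{schur}
\tilde F_t(x):=\tfrac12\langle x,\tilde C_t^{-1}x\rangle=\min\{F_T(x'):\ x'=x\text{ on }[0,t]\}\ge\rho F_t(x).
\end{equation}

\begin{lemma}\label{mom}
Let $\rho>0$, $q>0$ and $q(1-\rho)<\rho$. Then
\[
\tilde E\sup_tw_t^q<\infty,\qquad \tilde E\int_0^Tw_t^q|\psi_t|^2dt<\infty .
\]
\end{lemma}

\begin{proof}
On $\G_t$, the measure $\tilde Q$ is Gaussian with covariance $\tilde C_t$. By (G), $\log\tilde z_t$ has the form (\ref{chaos}) with $I-\tilde C_t^{-1}$ in place of $B_t$. Its constant is at most zero, and the norms of its other two coefficients are bounded in $t$. Now
\[
\tilde Ew_t^q=E^Q[\tilde z_t^{1+q}Z_t^{-q}].
\]
For this expectation, the operator $I-B$ in (G) has the quadratic form
\[
2\big((1+q)\tilde F_t-qF_t\big)\ge2(1+q-q/\rho)\tilde F_t
\]
on $\chi_t\HH$, by (\ref{schur}). This is positive uniformly in $t$. Hence $\sup_t\tilde Ew_t^q<\infty$, and the same holds for a slightly larger $q$.

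Next we bound $\psi$. Put $U_t=g_T(t)+\int_0^TB_T(t,s)\,dR_s$. Under $\tilde Q$, the variable $\int f\cdot(dR-U\,dt)$ is centered, and its covariance with $I_1(f')$ is $\langle f,f'\rangle$. So the increments of $R-\int U\,dt$ are centered and independent of the past of $R$. The drift of $R$ under $\tilde Q$ is therefore $\psi_t=\tilde E[U_t\mid\G_t]$. It follows that all $\tilde Q$-moments of $\psi_t$ are bounded in $t$, and by (\ref{theta}) the same is true of $\theta_t$. H\"older's inequality now gives the second claim.

Finally, let $Y=w^{q/2}$. It\^o's formula gives $dY=Y(\alpha\,dt+\gamma\cdot(dR-\psi\,dt))$, where $\alpha$ and $\gamma$ are polynomials in $(\theta,\psi)$. By the inequalities of Doob and H\"older,
\[
\tilde E\sup_tY_t^2\le\kappa+\kappa\int_0^T\tilde E\big[w_t^q(\alpha_t^2+|\gamma_t|^2)\big]dt<\infty .\qedhere
\]
\end{proof}

\subsection{Nearly optimal policies}

The policies that we construct give up the claim on paths where it would become too expensive to replicate.

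\begin{lemma}\label{trunc}
Let $Q'\sim Q$ have density process $z'$, with $dz'=z'\psi'\cdot dR$, and put $w'=z'/Z$. Let $\Omega'\in\G_T$ satisfy $\Omega'\subset\{\sup_tw'_t\le N\}$ and $p:=Q'(\Omega')\ge1/2$. Then there is $z=1+\int u\cdot dR$ with
\[
Ez_T^2=\frac{E'[w'_T;\Omega']}{p^2},\qquad
E\int_0^T|u|^2dt\le8E'\int_0^T(w'\wedge N)|\psi'|^2dt+8N(1-p).
\]
\end{lemma}

\begin{proof}
Let $\varphi_t=Q'(\Omega'\mid\G_t)$, and write $d\varphi=\eta\cdot(dR-\psi'dt)$. Then $E'\int|\eta|^2dt=p(1-p)$. Put $z=z'\varphi/p$, so that $u=z'(\varphi\psi'+\eta)/p$. For any $\G_t$-measurable $Y\ge0$ we have $E[(z'_t)^2Y]=E'[w'_tY]$. This gives the formula for $Ez_T^2$, and also
\[
E|u_t|^2\le8E'\big[w'_t(\varphi_t^2|\psi'_t|^2+|\eta_t|^2)\big].
\]
Both $\varphi$ and $\eta$ vanish after the first time that $w'$ exceeds $N$. The bound on the cost follows.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{aux}]
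If $\rho>1/2$, Lemma \ref{mom} applies with $q=1$. So $\tilde z$ has finite cost $\tilde E\int w|\psi|^2dt$, and $E\tilde z_T^2=J$. This proves (i).

Let $0<\rho\le1/2$ and $0<q<\rho/(1-\rho)$, so that $q<1$. Apply Lemma \ref{trunc} with $Q'=\tilde Q$ and $\Omega'=\{\sup w\le N\}$, for large $N$. By Lemma \ref{mom}, $1-p\le\kappa N^{-q}$. Since $w\wedge N\le N^{1-q}w^q$, the cost is at most $\kappa N^{1-q}$. Since $w_T=J$, we have $Ez_T^2=J/p\le J+\kappa N^{-q}$. Thus
\[
J(K)-J\le\kappa K^{-q/(1-q)} .
\]
Letting $q\uparrow\rho/(1-\rho)$ proves (ii) and the upper bound in (iii).

Let $\rho<0$. Choose $x$ with $M(x)=1$ and $F_T(x)<\rho+\eps$. Apply Lemma \ref{trunc} with $Q'=Q^\lambda$, $N=e^{\lambda^2(1+\eps)}$ and
\[
\Omega'=\Big\{\sup_t\big|\lambda^{-2}\log(\mathcal E_t/Z_t)-F_t(x)\big|\le\eps\Big\}.
\]
By (\ref{lln}), $p\to1$. For large $\lambda$ the cost is at most $8N(\lambda^2\|x\|^2+1)\le e^{\lambda^2(1+2\eps)}$, while $Ez_T^2\le4e^{\lambda^2(\rho+2\eps)}$. Letting $\eps\downarrow0$ gives the upper bound in (iv). For $\rho=0$ that bound follows from $J(K)\le1$.
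\end{proof}

\subsection{Lower bounds}

In both proofs, $z$ is an arbitrary policy of cost at most $K$, and $\eps\in(0,1)$ is small.

\begin{proof}[Proof of the lower bound in (iii)]
Choose $x$ and $t$ with $F_t(x)=M(x)=1$ and $\rho':=F_T(x)<1/2$. Constants in $O(\eps)$ may depend on $x$. Let $\Omega'\in\G_t$ be the event
\[
\big|\lambda^{-2}\log\mathcal E_t-\tfrac12\|x\|_t^2\big|\le\eps,\qquad \big|\lambda^{-2}\log Z_t-\ell_t(x)\big|\le\eps .
\]
For large $\lambda$, (\ref{lln}) gives
\begin{gather*}
s:=E[Z_T^2;\Omega']=E^{Q^\lambda}[Z_T/\mathcal E_T;\Omega']\ge\tfrac12e^{-\lambda^2(\rho'+2\eps)},\\
E[Z_t^{2+\eps};\Omega']=E^{Q^\lambda}[Z_t^{1+\eps}/\mathcal E_t;\Omega']\le e^{-\lambda^2(1-O(\eps))}.
\end{gather*}
Suppose that $Ez_T^2-J\le J^2s/4$. By Lemma \ref{basic}(b) and (c),
\[
E[Z_tz_t;\Omega']=E[Z_Tz_T;\Omega']\ge Js-\sqrt s\,\|z_T-JZ_T\|_2\ge Js/2 .
\]
By H\"older's inequality and Lemma \ref{basic}(a), the left side is at most $\kappa(1+\sqrt K)e^{-\lambda^2(1/2-O(\eps))}$. Hence
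\[
1+\sqrt K\ge\kappa^{-1}e^{\lambda^2(1/2-\rho'-O(\eps))}.
\]
For large $K$, we can choose $\lambda^2=(1+O(\eps))\log K/(1-2\rho')$, independently of $z$, so that this inequality fails. Therefore
\[
J(K)-J\ge J^2s/4\ge\kappa^{-1}K^{-\rho'/(1-2\rho')-O(\eps)} .
\]
Let $\eps\downarrow0$, and then let $\rho'$ tend to $\rho$.
\end{proof}

\begin{proof}[Proof of the lower bound in (iv)]
Now $Z_T$ is not square integrable, so we stop when an observable approximation of $F_t$ becomes large. Constants in $O(\eps)$ depend only on the market and $T$.

\emph{Step 1: discretization.} Let $t_j=jT/k$, and let $\mathcal P$ be the orthogonal projection onto the step functions of this grid. By (\ref{dF}),
\[
\max_{s\le t_j}F_s(x)\le\max_{i\le j}F_{t_i}(x)+\frac\kappa k\|x\|_{t_j}^2,
\]
with $\kappa$ independent of $k$. Together with Lemma \ref{coer}, this shows that for large $k$ and all $x,j$,
\begin{equation}\label{grid}
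\max_{s\le t_j}F_s(x)\le(1+\eps)\max_{i\le j}F_{t_i}(x),\qquad \|x\|_{t_j}^2\le2\kappa_0\max_{i\le j}F_{t_i}(x).
\end{equation}
The $B_t$ form a norm-compact family of compact operators. We may therefore fix $k$ so large that also $\|B_t-\mathcal PB_t\mathcal P\|\le\eps/8$ for all $t$. From now on $\kappa$ may depend on $\eps$ and $k$.

\emph{Step 2: a moment estimate.} Let $\xi$ be the derivative of the piecewise linear interpolation of $R$ on the grid. Under $Q$ it is a standard Gaussian vector in $\mathcal P\HH$. For a grid time $t$, (\ref{chaos}) gives
\[
\log Z_t-\ell_t(\xi)=\text{const}+I_1(g_t)+\tfrac12I_2(B_t-\mathcal PB_t\mathcal P).
\]
By (G), the exponential of this variable lies in $L^{4/\eps}(Q)$. Let $p\in\{2,2+\eps\}$, and let $\Omega'$ be an event determined by $\chi_t\xi$. H\"older's inequality with exponents $1+\eps$ and $(1+\eps)/\eps$ yields
\[
E[Z_t^p;\Omega']=E^Q[Z_t^{p-1};\Omega']\le\kappa\Big(E^Q\big[e^{(p-1)(1+\eps)\ell_t(\xi)};\Omega'\big]\Big)^{1/(1+\eps)} .
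\]
The density of $\chi_t\xi$ is a multiple of $e^{-\|\xi\|_t^2/2}$, and $|\ell_t(\xi)|\le\frac12\|B_t\|\,\|\xi\|_t^2$. Setting aside the integrable factor $e^{-\eps\|\xi\|_t^2}$, we obtain
\begin{equation}\label{lap}
E[Z_t^p;\Omega']\le\kappa\sup_{\Omega'}\exp\Big(\frac{-F_t(\xi)+O(\eps)\|\xi\|_t^2}{1+\eps}\Big).
\end{equation}

\emph{Step 3: stopping.} For $\lambda>0$, let $\Omega_j\in\G_{t_j}$ be the event that $j$ is the first index with $F_{t_j}(\xi)\ge\lambda$. Let $\Omega_\infty$ be the event that there is no such index. On $\Omega_j$, (\ref{grid}) gives $\|\xi\|_{t_j}^2\le2\kappa_0F_{t_j}(\xi)$. On $\Omega_\infty$ it gives $\|\xi\|^2\le2\kappa_0\lambda$ and
\[
-F_T(\xi)\le|\rho|M(\xi)\le|\rho|(1+\eps)\lambda .
\]
Hence, by (\ref{lap}),
\[
\|Z_{t_j}1_{\Omega_j}\|_{2+\eps}\le\kappa e^{-\lambda(1/2-O(\eps))},\qquad E[Z_T^2;\Omega_\infty]\le\kappa e^{\lambda(|\rho|+O(\eps))}.
\]
Put $\tau=t_j$ on $\Omega_j$ and $\tau=T$ on $\Omega_\infty$. Then $EZ_\tau^2<\infty$, so Lemma \ref{basic}(a) and (b) give
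\[
1=E[Z_\tau z_\tau]\le\kappa e^{\lambda(|\rho|+O(\eps))/2}\|z_T\|_2+\kappa(1+\sqrt K)e^{-\lambda(1/2-O(\eps))}.
\]
For large $K$, choose $\lambda=(1+O(\eps))\log K$ so that the last term is at most $1/2$. Then $Ez_T^2\ge\kappa^{-1}K^{-|\rho|-O(\eps)}$. This completes the proof of Theorem \ref{aux}.
\end{proof}

\section{Efficient Frontier}

We first transfer Theorem \ref{aux} to the original problem.

\begin{theorem}\label{main}
Assume (PD) and (F), and let $\bar x>x_0e^{\int_0^Tr}$. Then $V=\Delta^2/(EZ_T^2-1)$, which is positive exactly when $\rho>0$. If $\rho>1/2$, an efficient portfolio exists. If $\rho<1/2$, none exists, and as $K\to\infty$,
\[
V(K)-V=\begin{cases}K^{-\rho/(1-2\rho)+o(1)},&0<\rho<1/2,\\ K^{-|\rho|+o(1)},&\rho\le0.\end{cases}
\]
If $\rho=1/2$, then $V(K)-V=O(K^{-k})$ for every $k$.
\end{theorem}

\begin{proof}
The normalized gain of a portfolio is
\[
Y=\frac{X(T)-x_0e^{\int_0^Tr}}{\Delta}=\int_0^Tu\cdot dR,\qquad u_t=\Delta^{-1}e^{\int_t^Tr}\Sigma\pi(t).
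\]
The costs of $u$ and $\Sigma\pi$ agree up to constant factors. If $EY=1$ and $\Var Y=s<\infty$, then $z_T=1-Y/(1+s)$ defines a policy with $Ez_T^2=s/(1+s)$.

Conversely, let a policy have $Ez_T^2=s<1$ and $Ez_T=e$. Then $Y=(1-z_T)/(1-e)$ has mean one, and
\[
\Var Y=\frac{s-e^2}{(1-e)^2}\le\frac s{1-s},
\]
the inequality being equivalent to $(s-e)^2\ge0$. The factor $1/(1-e)\le1/(1-\sqrt s)$ is bounded when $s$ is near $J$. With $\phi(s)=\Delta^2s/(1-s)$, it follows that for large $K$,
\[
\phi(J(\kappa K))\le V(K)\le\phi(J(K/\kappa)).
\]
The same maps send optimizers to optimizers. Theorem \ref{aux} now gives all the claims. For nonexistence, observe that $V(K)>V$ for every $K$.
\end{proof}

\begin{remark}
The lower bounds use the budget only through Lemma \ref{basic}(a) and (b). Both statements also follow from a bound $E\sup_tz_t^2\le K$. So for $\rho<1/2$, the lower bounds and nonexistence also hold under the budget $E\sup_tX(t)^2\le K$, which corresponds to the admissible class of \cite{AMP}.
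\end{remark}

We next determine exactly what variance ratios imply about $\rho$. Since $C-I$ is compact, any closed interval containing all variance ratios contains $1$.

\begin{theorem}\label{sharp}
Let $1/2<\lc\le1\le\uc$ with $\lc<\uc$, and put
\[
\rho_*=\frac{(2\lc-1)(2\uc-1)}{(2\sqrt{\lc\uc}-1)^2}.
\]
\begin{enumerate}
\item[(a)] If (PD) holds and all variance ratios on $[0,T]$ lie in $[\lc,\uc]$, then $\rho\ge\rho_*$.
\item[(b)] For every $\eps>0$ there is a market with one stock, constant coefficients and stable $D$, satisfying (PD) and (F), whose variance ratios lie in $[\lc,\uc]$ at every horizon, and for which $\rho<\rho_*+\eps$ at all sufficiently long horizons.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The function $g(c)=(2-1/c)^{-1}$ is convex for $c>1/2$. On $[\lc,\uc]$ it lies below its chord
\[
l(c)=\frac{2\lc\uc-c}{(2\lc-1)(2\uc-1)} .
\]
Moreover,
\begin{equation}\label{chord}
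\frac{l(c)}{g(c)}=\frac{4\lc\uc+1-2c-2\lc\uc/c}{(2\lc-1)(2\uc-1)}\le\frac1{\rho_*},
\end{equation}
with equality at $c_0=\sqrt{\lc\uc}$. We have $\tilde C=g(C)\le l(C)$. Compression commutes with affine functions, and the spectrum of $C_t$ lies in $[\lc,\uc]$. Hence
\[
\tilde C_t\le l(C_t)\le\rho_*^{-1}g(C_t).
\]
Taking inverses and using (\ref{F}) and (\ref{schur}) gives $F_T\ge\tilde F_t\ge\rho_*F_t$ for every $t$.

(b) \emph{Step 1: an extremal operator.} Let $\mathsf C$ be a symmetric operator on $L^2(\mathbb R)$ with spectrum in $[\lc,\uc]$. Denote by a subscript $-$ the restriction or compression to $(-\infty,0]$. For $x_-\neq0$, put
\[
\Phi(\mathsf C,x)=\frac{\langle x,g(\mathsf C)^{-1}x\rangle}{\langle x_-,g(\mathsf C_-)^{-1}x_-\rangle}.
\]
This is continuous in $x$. It is also continuous under strong convergence of such operators, because their inverses and the inverses of their compressions are uniformly bounded.

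Let $\mathsf C^\infty$ be the Fourier multiplier equal to $\lc$ for $|\omega|<1$ and to $\uc$ for $|\omega|>1$. Its spectrum has two points, so $g(\mathsf C^\infty)=l(\mathsf C^\infty)$. We use the Hartman--Wintner theorem \cite{HW}, transferred to the line by the Cayley transform: the compression to a half-line of a Fourier multiplier with real bounded symbol has as its spectrum the interval between the essential bounds of the symbol.

Thus there are real unit vectors $f_j$, supported in $(-\infty,0]$, with $\mathsf C^\infty_-f_j-c_0f_j\to0$. Take $x_j=l(\mathsf C^\infty)f_j$. Then $(x_j)_--l(c_0)f_j\to0$. The numerator of $\Phi(\mathsf C^\infty,x_j)$ tends to $l(c_0)$, and the denominator tends to $l(c_0)^2/g(c_0)$. By (\ref{chord}), the ratio tends to $\rho_*$. We can therefore fix a compactly supported $x$ with $\Phi(\mathsf C^\infty,x)<\rho_*+\eps$.

\emph{Step 2: finitely many factors.} The symbols
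\[
s_k(\omega)=\frac{\lc+\uc\,\omega^{2k}+(\omega/k)^{4k}}{1+\omega^{2k}+(\omega/k)^{4k}}
\]
take values in $[\lc,\uc]$ and converge almost everywhere to the symbol of $\mathsf C^\infty$. Their multipliers $\mathsf C^k$ thus converge strongly. Fix a large $k$ with $\Phi(\mathsf C^k,x)<\rho_*+\eps$.

Factor the numerator and denominator to write $s_k(\omega)=|h(i\omega)|^2$. Here $h$ is a ratio of real monic polynomials of equal degree, with all zeros in the open left half-plane. Choose a realization $h(s)=1+A(sI-D)^{-1}b$ with $D$ stable. Consider the market with these $A,D$ and
\[
m=1,\qquad r=a=0,\qquad d=y_0=0,\qquad \sigma=(1,0,\dots,0),\qquad \Lambda=b\sigma .
\]
In this market $\beta=0$ and $L=b$, and (F) holds because $h$ is not constant. The operator $I+\mathcal V$ is the compression to $[0,T]$ of the convolution operator with transfer function $h$. That operator and its inverse are causal, so $(I+\mathcal V)^{-1}$ is the compression of the inverse. Hence $\|I+\mathcal V\|^2\le\uc$ and $\|(I+\mathcal V)^{-1}\|^2\le1/\lc$. All variance ratios therefore lie in $[\lc,\uc]$.

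\emph{Step 3: a finite horizon.} Identify $[0,T]$ with $[-T/2,T/2]$, and extend $C$ by the identity outside this interval. As $T\to\infty$, the extension converges strongly to $\mathsf C^k$. Once the interval contains the support of $x$, the corresponding value of $\Phi$ is $F_T(x)/F_{T/2}(x)$, which is at least $\rho$. This proves (b).
\end{proof}

The inequality $\rho_*>1/2$ rearranges to $(2\sqrt{\lc\uc}+1)^2>4(\lc+\uc)$. Combining the two theorems gives the following result.

\begin{corollary}\label{cor}
Let $\lc,\uc$ be as in Theorem \ref{sharp}, and consider the markets and horizons that satisfy (PD) and (F) and have all variance ratios in $[\lc,\uc]$. If
\[
\sqrt{\lc\uc}+\tfrac12>\sqrt{\lc+\uc},
\]
each of them has an efficient portfolio. If the reverse strict inequality holds, some have none, and the infimum of the exponents in Theorem \ref{main} is $\rho_*/(1-2\rho_*)$. For $\uc=1$ the threshold is $\lc=9/16$, and for $1/2<\lc<9/16$ this infimum equals
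\[
\frac{2\lc-1}{3-4\sqrt{\lc}} .
\]
\end{corollary}

\begin{remark}
If $\Lambda\sigma^T\equiv0$, the factors are independent of the return noise, so $C\ge I$. The condition of Corollary \ref{cor} holds for $\lc=1$ and every $\uc$. In this case an efficient portfolio does exist at every horizon. In contrast, for each $\lc<1$ the condition fails when $\uc$ is large. No floor below one is sufficient by itself.
\end{remark}

When $\rho>0$, the index can be computed from ordinary differential equations. The formula resembles the coupling condition of $H_\infty$ control \cite{DGKF}.

\begin{proposition}\label{ric}
Assume (PD) and $c_->1/2$, and put $\bar D=D-2L\bar A$. The equations
\begin{align*}
-\dot G&=\bar D^TG+G\bar D+\bar A^T\bar A+2GLL^TG,&G(T)&=0,\\
\dot\Theta&=\bar D\Theta+\Theta\bar D^T+2LL^T+\Theta\bar A^T\bar A\Theta,&\Theta(0)&=0
\end{align*}
have solutions on $[0,T]$, and $\rho=1-\max_t\lambda_{\max}(\Theta(t)G(t))$.
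\end{proposition}

\begin{proof}
Put $f=x+\N x$, which is a causal and invertible change of variable. Then $\N x=\bar A\zeta$, where $\dot\zeta=\bar D\zeta+Lf$ and $\zeta(0)=0$, and
\[
F_t=\int_0^t\big(\tfrac12|f|^2-|\bar A\zeta|^2\big)ds .
\]
This form is positive definite in $\chi_tf$, uniformly in $t$. As long as $G$ exists, completing the square gives
\[
F_T-F_t=-\zeta(t)^TG(t)\zeta(t)+\tfrac12\int_t^T|f-2L^TG\zeta|^2ds .
\]
So $-\zeta^TG(t)\zeta$ is the minimal future cost from any state $\zeta$. By uniform positivity, this cost lies in $[-\kappa|\zeta|^2,0]$, and $G$ cannot explode.

Suppose $\Theta$ exists on $[0,t]$. Given $e\in\mathbb R^n$, solve $\dot p=-(\bar D+\Theta\bar A^T\bar A)^Tp$ with $p(t)=e$. The control $f^\circ=2L^Tp$ has the state $\zeta^\circ=\Theta p$. For any $f$, differentiating $p\cdot\zeta$ gives
\[
e\cdot\zeta(t)=\int_0^t\big(\tfrac12f^\circ\cdot f-\bar A\zeta^\circ\cdot\bar A\zeta\big)ds .
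\]
By the Cauchy--Schwarz inequality for $F_t$, the maximum of $(e\cdot\zeta(t))^2$ over $F_t\le1$ is $e^T\Theta(t)e$. Thus $\Theta$ cannot explode either, and the states reachable with $F_t\le1$ form the image of the unit ball under $\Theta(t)^{1/2}$. Therefore $\inf F_T/F_t=1-\lambda_{\max}(\Theta(t)G(t))$. Minimizing over $t$ finishes the proof.
\end{proof}

\begin{remark}
The backward matrix equation of \cite{PNLY} is linear. There the second-order term is doubled when the separated form of the value function is substituted into the Hamilton--Jacobi--Bellman equation, and this cancels the quadratic term. The present proofs do not use that equation.
\end{remark}

\begin{example}
Take one stock and one factor, with $r=0$, $y_0=0$ and
\[
dS/S=y\,dt+dW^1,\qquad dy=-y\,dt-\gamma\,dW^1,\qquad 0<\gamma<1-1/\sqrt2 .
\]
Here $h(s)=(s+1-\gamma)/(s+1)$. As in Step 2 above, all variance ratios lie in $[(1-\gamma)^2,1]$, so $V>0$ at every horizon. Put $\delta=\sqrt{(1-2\gamma)^2-2\gamma^2}$. In Proposition \ref{ric}, $\Theta(t)$ increases strictly to $1-2\gamma-\delta$ as $t\to\infty$, and $G(t)=\Theta(T-t)/(2\gamma^2)$. Hence
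\[
\rho\downarrow\frac{2\delta}{1-2\gamma+\delta}\qquad(T\to\infty),
\]
and the limit is not reached. It is at least $1/2$ exactly when $\gamma\le2/7$. So for $\gamma\le2/7$ an efficient portfolio exists at every horizon. For $2/7<\gamma<1-1/\sqrt2$ none exists at long horizons, although the Riccati equations remain solvable. For instance, $\gamma=12/41$ gives $\rho\downarrow1/9$, and the exponent in Theorem \ref{main} decreases to $1/7$.

The filter is exact in this example. However, $c_-$ and $\rho$ depend continuously on the coefficients at a fixed horizon. Nonexistence therefore persists when a small independent noise is added to the factor, which makes it unobservable.
\end{example}

\section{Concluding Remarks}

In the Gaussian factor model, the index $\rho$ decides whether the frontier is attained, except at $\rho=1/2$, and gives the exact exponent of approach when $\rho<1/2$. The approach is slowest at $\rho=0$, where the frontier collapses. At $\rho=1/2$ we have proved convergence faster than any power, but we have not decided attainment. Corollary \ref{cor} likewise leaves open the case of equality. The markets that prove sharpness in Theorem \ref{sharp} use a growing number of factors, and the best bound for a fixed number of factors remains to be found.

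\end{document}
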